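# Exact minimax rates and adaptive estimation of the conditional distribution function from current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $Y$ depends on a covariate $X\in\mathbb R^d$ and is seen only through $\delta=\mathbf 1_{\{Y\le T\}}$, where $T$ is independent of $Y$ given $X$. We determine, up to constants, the minimax $L^q$-risk for the conditional distribution function over anisotropic Besov balls. The result covers every $d\ge1$, all positive regularities, all directional integrability indices in $[1,\infty]$ and every $1\le q<\infty$. Plancade (2013) treated $d=1$, indices equal to $2$ and regularities above $1$, and found the regression rate. When the regularity in time is below $1$, monotonicity produces faster powers of $n$, and there is a regime whose exponent is given neither by monotonicity nor by time regularity alone.

A single estimator attains these rates, logarithms included, over a range of regularities and losses limited only by its polynomial degree. There is one explicit exception, in which we show that adaptation costs a logarithm and the estimator pays exactly this price.

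## 1. Introduction

In a current status study, the lifetime $Y\ge0$ is never recorded. Each subject is examined once, at a time $T$, and one learns whether the event has already happened. We observe an i.i.d. sample
$$(X_i,T_i,\delta_i)_{i=1,\dots,2n},\qquad \delta_i=\mathbf 1_{\{Y_i\le T_i\}},$$
with $Y_i$ and $T_i$ independent given $X_i\in\mathbb R^d$. The even sample size is only a convenience. The target is the conditional cumulative distribution function (c.d.f.)
$$F(x,t)=\mathbb P[Y\le t\mid X=x]=\mathbb E[\delta\mid X=x,T=t].$$

Without covariates, the maximum likelihood estimator converges at the rate $n^{-1/3}$ (Groeneboom and Wellner, 1992; van de Geer, 1993). Ma and Kosorok (2006) and Brunel and Comte (2009) adapt to higher regularity, and Efromovich (2021, 2022) obtains sharp constants.

With one covariate, Plancade (2013) selects among least-square estimators on tensor product models. She proves that the squared $L^2$ minimax rate on $\mathcal B^\beta_{2,\infty}$ is $n^{-\bar\beta/(\bar\beta+1)}$, with $\bar\beta$ the harmonic mean, when both regularities exceed $1$. Her lower bound requires a time regularity above $1$. The extension that she outlines for $d$ covariates requires regularities above $(d+1)/2$. More recently, Wu and Zhou (2026) obtain the isotropic Hölder regression rate, up to logarithms, with neural networks. In neither work does the monotonicity of $F(x,\cdot)$ enter the rate.

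For functions without shape constraint, anisotropic classes have been studied by Kerkyacharian, Lepski and Picard (2001), Gaïffas and Lecué (2011), Akakpo (2012), Lepski (2015) and Xu, Ghosh and Tan (2026). Goldenshluger and Lepski (2014) give the exponents for bounded functions under every $L^q$-loss, up to logarithms; see also Lepski (2015, Section 1.3). For monotone functions of one variable, Zhang (2002) gives risk bounds beyond the quadratic loss.

This paper solves the minimax problem under both constraints together. On Plancade's balls, the squared $L^2$-rate turns out to be
$$n^{-2/\left(2+1/\beta_1+1/\max(\beta_0,1)\right)}\qquad\text{for all }\beta_0,\beta_1>0, \tag{1}$$
where $\beta_0$ is the regularity in time. The harmonic mean formula therefore fails as soon as $\beta_0<1$. For general losses, replacing $\beta_0$ by $\max(\beta_0,1)$ is not enough, and the complete answer has seven regimes. The estimator uses a different model for each size of error and merges the results.

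Section 2 fixes the notations and Section 3 builds the estimator. Section 4 states oracle inequalities, and Section 5 contains the minimax results. Section 6 discusses them. All proofs are in Section 7.

## 2. Notations

We estimate $F$ on a compact box, rescaled to $\Omega=[0,1]^{d+1}$, with $d\ge1$. Time is direction $0$, and the covariates are directions $1,\dots,d$. We write $Z_i=(X_i,T_i)$ and denote its law by $\mu$. The Lebesgue measure of a set $E$ is $|E|$, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. Observations outside $\Omega$ contribute zero to all empirical sums. We assume throughout:

**(H)** On $\Omega$, $\mu$ has a density between two constants $0<f_0\le f_1<\infty$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,f_0,f_1$ and on the parameters $r,q,\beta,p,L$ introduced below.

## 3. Model selection estimator

### 3.1. Collection of linear models

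Fix an integer $r\ge2$. Let $K=\lceil\log_2n\rceil$ and $I_n=\{0,\dots,K\}^{d+1}$. For $m\in\mathbb N^{d+1}$, let $\mathcal Q_m$ be the regular partition of $\Omega$ into cells with sides $2^{-m_j}$ and volume $2^{-|m|}$, where $|m|=\sum_jm_j$. The model $S_m$ consists of the functions that are, on each cell, polynomials of degree less than $r$ in each variable.

The $L^2$-projection on $S_m$ is a product $\Pi_m=\Pi^{(0)}\cdots\Pi^{(d)}$ of commuting one-dimensional projections, each of norm at most $r$ on every $L^p$. For a cell $Q$, let $\Phi_Q$ be the corresponding tensor Legendre basis on $Q$, normalized to have supremum norm $1$ and extended by zero.

### 3.2. Monotonized least-square estimators

Let $\widehat F_m$ minimize $\sum_{i\le n}(\delta_i-g(Z_i))^2$ over $\{g\in S_m:\|g\|_\infty\le r^{d+1}\}$, taking the minimizer of least $L^2$-norm. For $0<t<1$, let $\widetilde F_m(x,t)$ be the truncation to $[0,1]$ of
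$$\sup_{0\le s<t}\ \inf_{t<u\le1}\ \operatorname{med}_{[s,u]}\widehat F_m(x,\cdot).$$
Here $s,u$ are rational and the lower median is taken under Lebesgue measure. We assign the values $0$ at $t=0$ and $1$ at $t=1$.

This is the max–min formula of isotonic median regression (Robertson and Waltman, 1968), and $\widetilde F_m$ is nondecreasing in $t$. Since $F(x,\cdot)$ is nondecreasing, hence continuous almost everywhere,
$$\|\widetilde F_m-F\|_\infty\le\|\widehat F_m-F\|_\infty. \tag{2}$$

### 3.3. Merging several models

Given $G_1,\dots,G_K:\Omega\to[0,1]$, put $H_K=G_K$. For $k=K-1,\dots,1$, let $H_k$ be the pointwise projection of $H_{k+1}$ on $[G_k-2^{-k},G_k+2^{-k}]$. Define $\mathcal M(G_1,\dots,G_K)=H_1$. This operation preserves the range $[0,1]$ and monotonicity in $t$. Moreover,
$$\|\mathcal M(G_1,\dots,G_K)-F\|_q^q\le n^{-q}+4^q\sum_{k=1}^K2^{-kq}\,\big|\{|G_k-F|>2^{-k}\}\big|. \tag{3}$$
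Indeed, fix a point and let $k$ be the smallest index with $|G_k-F|>2^{-k}$. If $k\ge2$, then $|H_{k-1}-F|\le4\cdot2^{-k}$, and the remaining steps project on intervals containing $F$. If $k=1$, the error is at most $1$. If there is no such index, it is at most $2^{-K}$.

A *schedule* is a sequence $\mathbf m=(m^{(1)},\dots,m^{(K)})$ in $I_n$ that can be cut into at most three consecutive parts, on each of which every coordinate is monotone. We set
$$\widetilde F_{\mathbf m}=\mathcal M(\widetilde F_{m^{(1)}},\dots,\widetilde F_{m^{(K)}}).$$
There are at most $K^2\,2^{(6K+6)(d+1)}$ schedules.

### 3.4. Selection

The selection uses the observations $i>n$. Put $\ell=(r+15(d+1))\log n$.

We first choose a pilot. Let $N_Q$ be the number of $i>n$ with $Z_i\in Q$, and define
$$\operatorname{crit}(G)=\max_{Q,\varphi}\Big(\frac1{N_Q}\Big|\sum_{i>n}(\delta_i-G(Z_i))\varphi(Z_i)\Big|-\sqrt{\ell/N_Q}\Big)_+.$$
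The maximum is over $Q\in\bigcup_{m\in I_n}\mathcal Q_m$ with $N_Q>0$ and over $\varphi\in\Phi_Q$. The pilot is $G_0=\widetilde F_{\widehat m}$, where
$$\widehat m\in\arg\min_{m\in I_n}\Big\{\operatorname{crit}(\widehat F_m)+\sqrt{\ell2^{|m|}/n}\Big\}.$$

Let $\mathcal G$ consist of $G_0$ and all the $\widetilde F_{\mathbf m}$. For $1\le k\le K$, put $b_k=2^{-k-3}$ and $\tau_k=5\ell/(nb_k)$. For $G,G'\in\mathcal G$, let $\chi=\operatorname{sign}(G'-G)\mathbf 1_{\{|G'-G|>4b_k\}}$, and set
$$U_k(G)=\max_{G'\in\mathcal G}\ \frac1n\sum_{i>n}\big[(\delta_i-G(Z_i))\chi(Z_i)-2b_k|\chi(Z_i)|\big].$$
Take $\widehat G_k=G_0$ if $U_k(G_0)\le\tau_k$. Otherwise, let $\widehat G_k$ minimize $U_k$ on $\mathcal G$. The final estimator is
$$\widehat F=\mathcal M(\widehat G_1,\dots,\widehat G_K).$$

**Comments.**

1) The estimator takes its values in $[0,1]$ and is nondecreasing in $t$. Its only tuning parameter is $r$. In particular, it uses neither $f_0,f_1$ nor the loss.

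2) Combining smoothing with isotonization goes back to Mukerjee (1988) and Mammen (1991). The comparisons defining $U_k$ follow the idea of Yatracos (1985) and Goldenshluger (2009). The merging rule and the pilot are relatives of Lepski's method.

## 4. Non-asymptotic upper-bounds

No regularity of $F$ is assumed in this section.

**Theorem 4.1.** *With probability at least $1-Cn^{-r}$, the pilot satisfies*
$$\|G_0-F\|_\infty\lesssim\min_{m\in I_n}\Big\{\|\widehat F_m-F\|_\infty+\sqrt{\ell2^{|m|}/n}\Big\}, \tag{4}$$
*and, for every $1<q<\infty$,*
$$\|\widehat F-F\|_q^q\lesssim\min_{G\in\mathcal G}\|G-F\|_q^q+
\begin{cases}(\log^2n/n)^{q/2},&q\le2,\\[2pt] \|G_0-F\|_\infty^{q-2}\,\log n/n+n^{-q},&q>2.\end{cases} \tag{5}$$

**Comment.** For large $q$, a remainder $\log n/n$ could exceed the minimax risk. The role of the pilot is to reduce it.

## 5. Minimax study on Besov balls

### 5.1. Definition of the classes

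Let $\beta\in(0,\infty)^{d+1}$, $p\in[1,\infty]^{d+1}$, $L>0$ and $r_j=\lfloor\beta_j\rfloor+1$. Write $\Delta^{r_j}_{u,j}$ for the difference of order $r_j$ and step $u$ in direction $j$; its norm is taken on the part of $\Omega$ where it is defined. The class $\mathcal F=\mathcal F(\beta,p,L)$ consists of the conditional c.d.f.s such that
$$\|F\|_2+\sum_{j=0}^d\ \sup_{0<u\le1}u^{-\beta_j}\|\Delta^{r_j}_{u,j}F\|_{p_j}\le L.$$
For $d=1$ and $p=(2,2)$, this is the ball of Plancade (2013), up to an equivalent norm.

### 5.2. The rate

Put
$$A=\sum_{j=1}^d\frac1{\beta_j},\qquad B=\sum_{j=1}^d\frac1{\beta_jp_j},\qquad A_0=A+\frac1{\beta_0},\qquad B_0=B+\frac1{\beta_0p_0}.$$
Let $B'$ and $B_0'$ be the sums $B$ and $B_0$ with the terms such that $p_j=q$ removed. The critical loss indices are
$$q_1=\frac{3+A}{1+B},\qquad q_2=\frac{2+A_0}{B_0}.$$
Both exceed $1$, and $q_2=\infty$ if $B_0=0$. There are three cases for the time direction:
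$$\textbf{(M)}\ \ \beta_0p_0\le1;\qquad\textbf{(I)}\ \ \beta_0<1<\beta_0p_0;\qquad\textbf{(S)}\ \ \beta_0\ge1,\ \beta_0p_0>1.$$
In case (I) we have $q_1<q_2$, and we put
$$\sigma=\beta_0-1/p_0,\qquad\Lambda=(3+A)\sigma+(1+B)(1-\beta_0)=(2+A_0)\sigma+B_0(1-\beta_0).$$
In cases (I) and (S), put
$$(\alpha_n,\nu_n)=\begin{cases}\big(1,\ (\log n/n)^{1/B_0}\big),&B_0\ge1,\\[2pt]
\big((\log n/n)^{\frac{1-B_0}{A_0+2-2B_0}},\ (\log n/n)^{\frac{A_0}{A_0+2-2B_0}}\big),&B_0<1.\end{cases}$$
Then
$$n\alpha_n^{2+A_0}\nu_n^{B_0}=\log n,\qquad n\alpha_n^2\nu_n\ge\log n, \tag{6}$$
with equality in the second relation when $B_0\le1$. The rate $\varepsilon_n$ is defined by the following table.

| Row | Case | Loss | $\varepsilon_n$ |
|---|---|---|---|
| 1 | (M), (I) | $q<q_1$ | $n^{-1/(3+A)}$ |
| 2 | (M), (I) | $q=q_1$ | $\big((\log n)^{B'}/n\big)^{1/(3+A)}$ |
| 3 | (M) | $q>q_1$ | $n^{-1/(q(1+B))}$ |
| 4 | (I) | $q_1<q<q_2$ | $n^{-(\sigma+(1-\beta_0)/q)/\Lambda}$ |
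| 5 | (S) | $q<q_2$ | $n^{-1/(2+A_0)}$ |
| 6 | (I), (S) | $q=q_2$ | $\big((\log n)^{1+B_0'}/n\big)^{1/(2+A_0)}$ |
| 7 | (I), (S) | $q>q_2$ | $\alpha_n\nu_n^{1/q}$ |

In every row, $\varepsilon_n\gtrsim n^{-1/(2+A)}$. One family, in which $\varepsilon_n^q=1/n$, plays a special role:

**(E)** $\beta_0p_0\le1$, $\ p_1=\dots=p_d=\infty$ and $q\ge3+A$.

### 5.3. Upper bound

**Theorem 5.1.** *Let $\max_j\beta_j<r$ and $1\le q\le r$.*

*(i) There is a deterministic schedule $\mathbf m$ such that $\sup_{F\in\mathcal F}\mathbb E\|\widetilde F_{\mathbf m}-F\|_q^q\lesssim\varepsilon_n^q$.*

*(ii) Outside (E), $\sup_{F\in\mathcal F}\mathbb E\|\widehat F-F\|_q^q\lesssim\varepsilon_n^q$. Under (E), this supremum is $O(\log n/n)$.*

### 5.4. Lower bounds

Both results below hold for each design satisfying (H), even if it is known.

**Theorem 5.2.** *For all $\beta,p,L$ and $1\le q<\infty$, every estimator $F_n$ satisfies $\sup_{F\in\mathcal F}\mathbb E\|F_n-F\|_q^q\gtrsim\varepsilon_n^q$.*

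**Theorem 5.3.** *Assume (E), and let $\mathcal F'$ be the class obtained by replacing $(\beta_0,p_0)$ with $(3/2,\infty)$. If a sequence $F_n$ attains the $L^q$ minimax rate on $\mathcal F'$, then $\sup_{F\in\mathcal F}\mathbb E\|F_n-F\|_q^q\gtrsim\log n/n$ for large $n$.*

### 5.5. Optimality in the minimax sense

Since $r$ is arbitrary, Theorems 5.1(i) and 5.2 give the main result.

**Corollary 5.1.** *For every $d\ge1$, $\beta\in(0,\infty)^{d+1}$, $p\in[1,\infty]^{d+1}$, $L>0$ and $1\le q<\infty$,*
$$\inf_{F_n}\ \sup_{F\in\mathcal F(\beta,p,L)}\big(\mathbb E\|F_n-F\|_q^q\big)^{1/q}\asymp\varepsilon_n.$$

**Comments.**

1) If $q$ and all the $p_j$ equal $2$, then $q<\min(q_1,q_2)$ and (E) fails. The squared rate is $n^{-2/(2+A+1/\max(\beta_0,1))}$, and $\widehat F$ attains it with no lower restriction on $\beta$. This proves (1).

2) Without monotonicity, the exponent for bounded functions is $1/(2+A_0)$ when $q\le q_2$, and that of row 7 otherwise. Monotonicity improves it exactly when $\beta_0<1$ and either $q<q_2$ or $\beta_0p_0<1$.

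3) Row 4 already occurs on Plancade's balls. For $\beta_0=3/4$, $\beta_1=1$ and $p=(2,2)$, the exponent is $1/4$ for $q<8/3$, and $2(1+1/q)/11$ for $8/3<q<26/7$. The unconstrained exponent is $3/13$ on this whole range.

4) The table has a simple heuristic reading. A perturbation of height $a$ on a volume $v$ needs cell sides $h_j\ge(av^{1/p_j})^{1/\beta_j}$. A c.d.f. can make only $1/a$ steps of height $a$, which adds the constraint $h_0\ge av$. In row 4, both constraints on $h_0$ are active.

## 6. Discussion

### 6.1. Contribution with respect to extant literature

The exponents in rows 5–7 are those known for bounded functions without shape constraint. We show that they persist for conditional c.d.f.s, and we identify the logarithms. The exponents in rows 1–3 are suggested by viewing a monotone function as having regularity $1$ in $L^1$. Row 3 is also related to the estimation of boundaries (Korostelev and Tsybakov, 1993). The exact orders in rows 2 and 3 rest here on Proposition 7.1 and Lemma 7.3, which use monotonicity directly. We know of no earlier counterpart of row 4.

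Simultaneous adaptation for all losses was studied in univariate regression by Schmidt-Hieber (2013). Theorem 5.3 shows that the obstruction found by Lepski (1990) and Brown and Low (1996) for pointwise estimation also affects an integrated loss in this model.

### 6.2. Perspectives

The collection $\mathcal G$ has polynomial size, but with a large exponent, and we make no claim about numerical performance. The lower bounds in rows 6 and 7 use perturbations at the end of the time window. For a loss restricted to interior times, our argument does not settle their logarithmic factors.

## 7. Proofs

We may assume that $n$ is large. We use freely the equivalence of norms on polynomials of fixed degree, rescaled to a cell.

### 7.1. Approximation

Fix an ordering of the directions and a partition $\mathcal Q_m$. Then
$$F-\Pi_mF=\sum_{j=0}^dR_j,\qquad R_j=\Big(\prod_{i\text{ before }j}\Pi^{(i)}\Big)(\mathrm{Id}-\Pi^{(j)})F.$$
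We use Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz, 1993, Chapter 6). For $k\le r$, the $L^p$-distance from a univariate function $g$ to the piecewise polynomials of degree less than $r$ and step $h$ is at most
$$C\Big(h^{-1}\int_0^h\|\Delta_u^kg\|_p^p\,du\Big)^{1/p},$$
with a supremum over $u\le h$ if $p=\infty$. Integrating over the other variables gives a constant $C_0\ge1$ such that, for $F\in\mathcal F$ and $\max_j\beta_j<r$,
$$\|R_j\|_{p_j}\le C_02^{-m_j\beta_j},\qquad\|R_0\|_1\le C_02^{-m_0}. \tag{7}$$
The second bound uses only $\|\Delta^1_{u,0}F\|_1\le u$, which follows from monotonicity.

Define the excess $e_a(g)=a^{-1}\int_\Omega(|g|-a)_+$. It has four elementary properties.

- **(e1)** The set $\{|g|>2a\}$ has measure at most $e_a(g)$. So does the union of the cells on which the mean of $|g|$ exceeds $2a$.
- **(e2)** $e_{ia}(g_1+\dots+g_i)\le\sum_je_a(g_j)$.
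- **(e3)** If $\|g\|_p\le av^{1/p}$ with $1\le p\le\infty$, then $e_a(g)\le v$.
- **(e4)** If $q>1$ and $a_k=c2^{-k}$, then $\sum_ka_k^qe_{a_k}(g)\le\int|g|\sum_{a_k<|g|}a_k^{q-1}\lesssim\|g\|_q^q$.

Let $\Gamma_m(a)$ be the union of $\{|F-\Pi_mF|>a\}$ and of the cells on which the mean of $|F-\Pi_mF|$ exceeds $a$.

Let $D(w,a)$ be the set of $(x,t)\in\Omega$ such that either $[t-w,t+w]\not\subset[0,1]$ or $F(x,t+w)-F(x,t-w)>a$. This set increases with $w$ and decreases with $a$. For $a\le1$, Markov's inequality gives
$$|D(w,a)|\le\min(1,4w/a). \tag{8}$$

**Lemma 7.1.** *For a constant $C$ and every $a>0$,*
$$|\Gamma_m(Ca)|\lesssim\sum_{j=0}^de_a(R_j). \tag{9}$$
*If time is ordered last, then also*
$$|\Gamma_m(Ca)|\lesssim\sum_{j=1}^de_a(R_j)+|D(2^{1-m_0},a)|. \tag{10}$$

*Proof.* Inequality (9) follows from (e1) and (e2).

For (10), put $\Pi^x=\Pi^{(1)}\cdots\Pi^{(d)}$ and $g=F-\Pi^xF=\sum_{j\ge1}R_j$. Discard the cells on which the mean of $|g|$ exceeds $2da$, together with their neighbours in time. Discard also the cells more than half of which lies in $D(2^{1-m_0},a)$. The discarded cells and the set $\{|g|>2da\}$ have total measure bounded by the right side of (10), up to a constant. It remains to show that $|R_0|\lesssim a$ on any remaining cell $Q=Q'\times I$.

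The time interval $I$ has two neighbours $I^-,I^+$ in $[0,1]$. Let $V(x)$ be the mean of $F(x,\cdot)$ on $I^+$ minus its mean on $I^-$. Then $0\le V\le a$ on at least half of $Q'$, and the mean of $|V-\Pi^xV|$ on $Q'$ is at most $4da$. By Markov's inequality, the polynomial $\Pi^xV$ is $O(a)$ on at least a quarter of $Q'$.

The supremum of a polynomial of fixed degree on a box is bounded by a constant times its supremum on any subset of relative measure $1/4$ (Brudnyi and Ganzburg, 1973). Hence the mean of $V$ on $Q'$ is $O(a)$. By monotonicity, $|(\mathrm{Id}-\Pi^{(0)})F(x,t)|\lesssim V(x)$ for $t$ in the interior of $I$. Since the kernel of $\Pi^x$ is $O(1/|Q'|)$, we obtain $|R_0|\lesssim a$ on $Q$. $\square$

### 7.2. Deviations of the monotonized estimators

**Lemma 7.2.** *Let $0<a\le1$ and $y=na^22^{-|m|}$. There is a random set of cells, called noisy, with the following properties.*

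*(i) Any $i$ given cells are all noisy with probability at most $(Ce^{-cy})^i$.*

*(ii) On a cell $Q$ that is not noisy,*
$$\sup_Q|\widehat F_m-\Pi_mF|\lesssim a+|Q|^{-1}\int_Q|F-\Pi_mF|.$$

*Proof.* Consider the variables $\varphi(Z)\varphi'(Z)$ and $(\delta-\Pi_mF(Z))\varphi(Z)$, with $\varphi,\varphi'\in\Phi_Q$. Call $Q$ noisy if the first-sample mean of one of them differs from its expectation by more than $c_0a|Q|$, where $c_0$ is a small constant.

Suppose that $i$ given cells are noisy. Then one can choose a variable and a sign for each cell so that the signed sum deviates by more than $c_0ia|Q|$. There are at most $C^i$ choices. Each signed sum is bounded by a constant and has variance $O(i|Q|)$, because the cells are disjoint. Bernstein's inequality proves (i).

Now let $Q$ be a cell that is not noisy, and let $\langle\cdot,\cdot\rangle_n$ be the empirical scalar product of the first sample. If $c_0$ is small, (H) gives $\|g\|_n^2\gtrsim|Q|\,\|g\|_\infty^2$ for $g$ in the span of $\Phi_Q$. Also,
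$$|\langle\delta-\Pi_mF,g\rangle_n|\lesssim\|g\|_\infty\Big(a|Q|+\int_Q|F-\Pi_mF|\Big).$$
The least-square problem separates over the cells, and $\Pi_mF$ is feasible. Therefore $g=(\widehat F_m-\Pi_mF)\mathbf 1_Q$ satisfies $\|g\|_n^2\le2\langle\delta-\Pi_mF,g\rangle_n$. This proves (ii). $\square$

Write $\lambda_m(a)=\mathbb E\,|\{|\widetilde F_m-F|>a\}|$. The next result shows that, after monotonization, noise matters only where $F$ rises quickly or near the ends of the time window.

**Proposition 7.1.** *If $0<a\le1$ and $y=na^22^{-|m|}$ exceeds a large constant, then*
$$\lambda_m(Ca)\lesssim|\Gamma_m(a)|+\sum_{l\ge0}e^{-c2^ly}\,|D(2^{l-m_0},a)|.$$

*Proof.* Outside $\Gamma_m(a)$ and the noisy cells, $|\widehat F_m-F|\le C'a$ by Lemma 7.2.

Discard the points $(x,t)$ for which the $x$-section of $\Gamma_m(a)$ fills at least a quarter of some interval containing $t$. By the Hardy–Littlewood inequality on each line, they have measure $O(|\Gamma_m(a)|)$.

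Fix any other point. Let $W$ be the supremum of the lengths of the intervals containing $t$ of which at least a quarter lies in noisy cells on the line through $x$. Put $W=0$ if there is no such interval. An interval of this kind that meets $i$ cells meets at least $\max(1,(i-2)/4)\ge i/6$ noisy ones. By Lemma 7.2(i), its existence has probability at most $i2^i(Ce^{-cy})^{i/6}\le e^{-c'iy}$.

Let $l^*$ be the least $l\ge0$ with $2^{l-m_0}>W$. Summing the preceding bound over $i\ge\max(1,2^{l-2})$ gives
$$\mathbb P[W>0,\ l^*=l]\lesssim e^{-c2^ly}.$$

If $[s,u]$ contains $t$ and is longer than $W$, then $|\widehat F_m-F|\le C'a$ on more than half of it. Hence
$$F(x,s)-C'a\le\operatorname{med}_{[s,u]}\widehat F_m(x,\cdot)\le F(x,u)+C'a.$$
Suppose that $w>W$ and $(x,t)\notin D(w,a)$. In the max–min formula, choose a rational $u\in(t+W,t+w)$ for the upper bound and a rational $s\in(t-w,t-W)$ for the lower bound. This gives $|\widetilde F_m-F|(x,t)\le(C'+1)a$.

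If $W=0$, a suitable $w$ exists at every interior continuity point of $F(x,\cdot)$. Thus, for almost every point, a larger error requires both $W>0$ and $(x,t)\in D(2^{l^*-m_0},a)$. Integration completes the proof. $\square$

In row 2, summing (8) over the levels would lose a logarithm. The following estimate avoids this. It is a one-dimensional relative of the weak-type inequalities of Cohen, Dahmen, Daubechies and DeVore (2003).

**Lemma 7.3.** *Let $q>1$, $\theta>0$ and $a_k=c2^{-k}\le1$. Then $\sum_ka_k^q\,|D(\theta a_k^{1-q},a_k)|\le16\,\theta$.*

*Proof.* Put $w_k=\theta a_k^{1-q}$, which increases with $k$, and fix $x$. Let $\mathcal J_k$ be a maximal disjoint family of closed intervals of length $2w_k$ in $[0,1]$ on which $F(x,\cdot)$ increases by more than $a_k$. The $x$-section of $D(w_k,a_k)$ has measure at most $w_k(2+4\#\mathcal J_k)$. As $\sum_ka_k\le2$, it suffices to prove $\sum_ka_k\#\mathcal J_k\le3$.

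Go through the intervals by increasing $k$, and keep an interval if it is disjoint from all those already kept. Give weight $a_k$ to each member of $\mathcal J_k$. The kept intervals have total weight at most $1$. Each rejected interval meets a kept one of smaller index. A kept interval of index $k'$ meets at most two members of $\mathcal J_k$ for each $k>k'$, and $\sum_{k>k'}a_k\le a_{k'}$. So the rejected intervals have total weight at most $2$. $\square$

**Lemma 7.4.** *Let $F\in\mathcal F$, $\max_j\beta_j<r$ and $B_0<1$. There is a deterministic $m^\circ\in I_n$ with $n\alpha_n^22^{-|m^\circ|}\asymp\log n$ such that*
$$\mathbb P\big[\|\widehat F_{m^\circ}-F\|_\infty>C\alpha_n\big]\lesssim n^{-r}.$$

*Proof.* For $a\le1$, put $v=a^{A_0/(1-B_0)}$. Let $m(a)$ be obtained by rounding the sides $(av^{1/p_j})^{1/\beta_j}$ down to powers of $2$. Its cells have volume $\asymp a^{A_0}v^{B_0}=v$.

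By (7) and Hölder's inequality, the mean of $|F-\Pi_{m(a)}F|$ on any set of measure $\asymp v$ is $O(a)$. The partition $m(a/2)$ refines $m(a)$ and has cells of comparable volume. Equivalence of norms on these cells gives
$$\|\Pi_{m(a/2)}F-\Pi_{m(a)}F\|_\infty\lesssim a.$$
Since $\Pi_{m(a)}F\to F$ in $L^1$ as $a\to0$, summation yields $\|F-\Pi_{m(a)}F\|_\infty\lesssim a$.

Take $m^\circ=m(\alpha_n)$, for which $v=\nu_n$, and use (6). Lemma 7.2, with $a$ a large multiple of $\alpha_n$, and a union bound over the $O(n)$ cells finish the proof. $\square$

### 7.3. Proof of Theorem 4.1

We condition on the first sample. The choice of $\ell$ ensures that each union bound below fails with probability $O(n^{-r})$.

**The pilot.** By Hoeffding's inequality given the design,
$$\Big|\sum_{i>n}(\delta_i-F(Z_i))\varphi(Z_i)\Big|\le\sqrt{\ell N_Q}\qquad\text{for all }Q\text{ and }\varphi\in\Phi_Q.$$
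Thus $\operatorname{crit}(\widehat F_m)\le\|\widehat F_m-F\|_\infty$ for all $m$.

Let $a$ be the minimum in (4), attained at $m$. We may assume $a\le1$. Put $m'=\widehat m$ and $g=\widehat F_{m'}-\widehat F_m$. Both estimators have criterion at most $a$, and the cells of both partitions satisfy $\ell\le a^2n|Q|$. For these cells,
$$\Big|\sum_{i>n}g(Z_i)\varphi(Z_i)\Big|\le2aN_Q+2\sqrt{\ell N_Q}.$$
Apply Bernstein's inequality simultaneously to all pairs of models, cells and basis functions. It gives $N_Q\lesssim n|Q|$, and shows that the last sum is within $C\sqrt{\ell n|Q|}$ of $n\int g\varphi\,d\mu$. Hence
$$\Big|\int g\varphi\,d\mu\Big|\lesssim a|Q|\qquad(Q\in\mathcal Q_m\cup\mathcal Q_{m'},\ \varphi\in\Phi_Q). \tag{11}$$

We deduce that $\|g\|_\infty\lesssim a$. Work on a cell $R$ of the partition indexed by the coordinatewise minimum of $m$ and $m'$, with norms normalized by $|R|$. The projections $\Pi_m$ and $\Pi_{m'}$ commute, and $g\in S_m+S_{m'}$. So $g=g_1+g_2$, where $g_1=\Pi_mg\in S_m$, $g_2\in S_{m'}$ and $\|g_i\|_{2,R}\le\|g\|_{2,R}$. By (11),
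$$f_0\|g\|_{2,R}^2\le|R|^{-1}\int_Rg\,(g_1+g_2)\,d\mu\lesssim a\big(\|g_1\|_{1,R}+\|g_2\|_{1,R}\big),$$
and therefore $\|g_i\|_{1,R}\le\|g\|_{2,R}\lesssim a$.

Cells $Q\in\mathcal Q_m$ and $Q'\in\mathcal Q_{m'}$ contained in $R$ satisfy $|Q\cap Q'|=|Q||Q'|/|R|$. Consequently,
$$|Q|^{-1}\int_Q|g_2|\le\sum_{Q'\subset R}\frac{|Q'|}{|R|}\sup_{Q'}|g_2|\lesssim a.$$
So (11) holds with $g_1$ in place of $g$ on the cells of $\mathcal Q_m$. As $g_1$ is a polynomial on each of them, (H) gives $\sup_R|g_1|\lesssim a$. The same argument applies to $g_2$. Together with (2), this proves (4).

**The comparisons.** Fix $k$ and write $b=b_k$, $\tau=\tau_k$. For a pair $(G,G')$, put $\pi=\mu(|G-G'|>4b)$. The summands in $U_k$ are bounded by $2$ and have second moment at most $4\pi$. By Bernstein's inequality, simultaneously for all $k,G,G'$, their average differs from its expectation by at most
$$\sqrt{8\pi\ell/n}+4\ell/(3n)\le b\pi/2+\tau.$$

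Let $G^*\in\mathcal G$ be arbitrary and put $e=\int(|G^*-F|-b)_+\,d\mu$. For a pair $(G^*,G')$, the expectation is at most $e-b\pi$. For a pair $(G,G^*)$, it is at least $b\pi-e$. Thus
$$U_k(G^*)\le e+\tau,\qquad U_k(G)\ge\tfrac b2\,\mu(|G-G^*|>4b)-e-\tau.$$
Under either branch of the selection rule, $U_k(\widehat G_k)\le e+\tau$. With (H) and (e1), we get
$$\big|\{|\widehat G_k-F|>2^{-k}\}\big|\lesssim e_{b_k}(G^*-F)+\min\{1,\ell/(nb_k^2)\}.$$

If $b_k\ge\|G_0-F\|_\infty$, the choice $G^*=G_0$ shows that $U_k(G_0)\le\tau_k$. Then $\widehat G_k=G_0$ and the left side vanishes. Hence (3) and (e4) give
$$\|\widehat F-F\|_q^q\lesssim n^{-q}+\|G^*-F\|_q^q+\sum_{k:\ b_k<\|G_0-F\|_\infty}b_k^q\min\{1,\ell/(nb_k^2)\}.$$
The last sum is $O((\ell/n)^{q/2})$ for $q<2$, at most $K\ell/n$ for $q=2$, and $O(\|G_0-F\|_\infty^{q-2}\ell/n)$ for $q>2$. $\square$

### 7.4. Proof of Theorem 5.1(i)

Write $\varepsilon=\varepsilon_n$. Let $a,h_0,\dots,h_d\in(0,1]$ satisfy $y:=na^2\prod_jh_j\ge1$. Each $h_j$ is then at least $1/n$, so rounding the sides down to powers of $2$ defines some $m\in I_n$. Apply Proposition 7.1 at the level $C_1a$, with $C_1$ large. For a constant $C_2\ge C_1$,
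$$\lambda_m(C_2a)\lesssim|\Gamma_m(C_1a)|+\sum_{l\ge0}e^{-r2^ly}\,|D(2^lh_0,a)|. \tag{12}$$
This is trivial if $C_1a>1$. We take $C_1$ large enough for (9) and (10), applied at $C_0a$, to bound the first term.

Put $a_k=2^{-k}/C_2$. For $a_k<\varepsilon$, take $m^{(k)}=0$; these indices contribute $O(\varepsilon^q)$ to (3). It remains to choose the other models so that
$$\sum_{a_k\ge\varepsilon}a_k^q\,\lambda_{m^{(k)}}(C_2a_k)\lesssim\varepsilon^q. \tag{13}$$

For $a,v\in(0,1]$, put $h_j=(av^{1/p_j})^{1/\beta_j}$ for $j\ge1$. In time we use one of two choices:
$$\begin{aligned}
&\text{type 1:}&&h_0=av,&&y=na^{3+A}v^{1+B};\\
&\text{type 2:}&&h_0=(av^{1/p_0})^{1/\beta_0},&&y=na^{2+A_0}v^{B_0}.
\end{aligned}$$
In both cases, if $y\ge1$, then (7), (e3), (8), (9) and (12) give
$$\lambda_m(C_2a)\lesssim v+e^{-ry}\min(1,h_0/a). \tag{14}$$

**Rows 1, 3, 4 and 5.** Define
$$(a_*,v_*)=\begin{cases}(\varepsilon,1)&\text{in rows 1 and 5},\\(1,\varepsilon^q)&\text{in row 3},\\(n^{-\sigma/\Lambda},\,n^{-(1-\beta_0)/\Lambda})&\text{in row 4}.\end{cases}$$
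Then $a_*^qv_*=\varepsilon^q$. For $a\in[\varepsilon,1]$, put
$$\rho=\max(a/a_*,\,a_*/a),\qquad v=(\varepsilon/a)^q\rho^{-\eta},$$
with $\eta>0$ small. Use type 1 in rows 1 and 3, and in row 4 when $a\le a_*$. Use type 2 otherwise. In row 4 the two types coincide at $a_*$.

At $a=a_*$ we have $y=1$. So, according to the type,
$$y=(a/a_*)^{3+A-q(1+B)}\rho^{-\eta(1+B)}\qquad\text{or}\qquad y=(a/a_*)^{2+A_0-qB_0}\rho^{-\eta B_0}.$$
The strict inequalities on $q$ give $y\ge\rho^c$ when $\eta$ is small.

Moreover, $\min(1,h_0/a)\le\rho^Cv$. For type 1, this holds because $h_0/a=v$. In row 5, it holds because $v=\rho^{-q-\eta}$. For type 2 in row 4, $h_0/(av)$ is a fixed power of $\rho$.

Hence (14) is $O(v)$. The sum in (13) is then at most $C\varepsilon^q\sum_k\rho(a_k)^{-\eta}\lesssim\varepsilon^q$.

**Row 7.** Take $(a_*,v_*)=(\alpha_n,\nu_n)$. For $a\le a_*$, use type 2 with $v$ defined as above. By (6) and $q>q_2$, we have $y\ge\log n$ when $\eta$ is small, so (14) is $O(v+n^{-r})$.

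Levels $a>a_*$ occur only if $B_0<1$. For them, use $m^\circ$. Lemma 7.4 and (2) give $\lambda_{m^\circ}(C_2a)\lesssim n^{-r}$, provided $C_2$ was chosen large enough. Since $n^{-r}\le\varepsilon^q$, (13) follows.

**Rows 2 and 6.** Put $\bar v=(\varepsilon/a)^q$, $v=\bar v/\log n$ and
$$h_j=\begin{cases}(av^{1/p_j})^{1/\beta_j},&p_j\ne q,\\ \varepsilon^{1/\beta_j}=(a\bar v^{1/q})^{1/\beta_j},&p_j=q.\end{cases} \tag{15}$$
In row 6, use (15) in every direction. In row 2, use it for $j\ge1$, take $h_0=a\bar v=\varepsilon^qa^{1-q}$, and order time last.

Among the directions governed by (15), order those with $p_j=q$ first. Their residuals $R_j$ then do not depend on $k$. By (e4) and (7), they satisfy
$$\sum_ka_k^q\,e_{C_0a_k}(R_j)\lesssim\|R_j\|_q^q\lesssim\varepsilon^q.$$
For the other directions governed by (15), (e3) bounds the same sum by $K\varepsilon^q/\log n\lesssim\varepsilon^q$.

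In row 6, $y=n\varepsilon^{2+A_0}(\log n)^{-B_0'}=\log n$. The series in (12) is $O(n^{-r})$, and (9) gives (13).

In row 2, $y=n\varepsilon^{3+A}(\log n)^{-B'}=1$, and we use (10). By Lemma 7.3, the terms involving $D$ contribute at most
$$C\sum_{l\ge0}e^{-r2^l}\sum_ka_k^q\,|D(2^l\varepsilon^qa_k^{1-q},a_k)|\lesssim\varepsilon^q.$$

In every row, the sides are monomials in $a$ on each of at most three ranges. The chosen sequence is therefore a schedule. $\square$

### 7.5. Proof of Theorem 5.2

Let $\kappa>0$ be a small constant. In the verifications below, implied constants do not depend on $\kappa$. Each function constructed on $\Omega$ is extended to a conditional c.d.f. by the values $0$ for $t<0$ and $1$ for $t\ge1$, and by one fixed law for $x\notin[0,1]^d$.

#### 7.5.1. Reduction to blocks

We consider families
$$F_\theta=F_0+\sum_{b=1}^Ng_{b,\theta_b},\qquad\theta\in\{1,\dots,J\}^N,\quad J\ge4,$$
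where the $g_{b,i}$ have disjoint supports. Suppose that every $F_\theta$ belongs to $\mathcal F$ and takes values in $[\kappa,1/2]$, and that
$$n\|g_{b,i}\|_2^2\lesssim\kappa^2\log J. \tag{16}$$
We claim that, for $\kappa$ small, every estimator satisfies
$$\max_\theta\mathbb E_\theta\|F_n-F_\theta\|_q^q\gtrsim\sum_b\min_i\|g_{b,i}\|_q^q. \tag{17}$$

To see this, put the uniform prior on $\theta$ and fix all coordinates except $\theta_b$. The Kullback divergence between two of the resulting sample laws is at most $4nf_1\kappa^{-1}\|g_{b,i}-g_{b,i'}\|_2^2$, hence at most $\frac14\log J$. By Fano's inequality (Tsybakov, 2009, Chapter 2), any test has average error at least
$$1-\frac{\frac14\log J+\log2}{\log J}\ge\frac14.$$
Apply this to the test that picks the hypothesis nearest to $F_n$ in $L^q$ on the supports of block $b$. Summing over $b$ gives (17).

#### 7.5.2. Levels and regularity of the perturbations

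In rows 1, 3, 4, 5 and 7 we use a single level $(a,v)=(a_*,v_*)$, with the sides of Section 7.4, and put $K'=1$.

In rows 2 and 6 we use $K'\asymp\log n$ levels, as is usual in boundary cases for Besov balls. Here $a$ runs over the powers of $2$ in
$$[\varepsilon,\varepsilon^{1-\zeta}]\ \ \text{(row 2)},\qquad[\alpha_nn^{-2\zeta},\alpha_nn^{-\zeta}]\ \ \text{(row 6)},$$
with $\zeta>0$ small. The volume $v$ and the sides are again those of Section 7.4. Each level receives its own slab of width $1/K'$ in the variable $x_1$. The cells fit in their slab, because $h_1\le a^{1/\beta_1}$ is at most a negative power of $n$.

Write $V=\prod_{j=0}^dh_j$. In every row, $\sum a^qv\asymp\varepsilon^q$, where the sum is over the levels. Also, $na^2V$ equals $1$ in rows 1–5 and $\log n$ in rows 6–7.

At each level we shall build $\asymp v/V$ blocks. Each $g_{b,i}$ will be $\kappa a$ times a fixed smooth profile, rescaled to a box with sides $\asymp h_j$. Then (17) has order $\varepsilon^q$. Condition (16) holds with $J=4$ in rows 1–5, and with $J\ge n^c$ in rows 6–7.

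Let $g^{(a)}$ be the sum of the selected perturbations at level $a$. Its support has measure $O(v)$. Bounding a difference either by the function or by its derivative of order $r_j$ gives
$$\|\Delta^{r_j}_{u,j}g^{(a)}\|_{p_j}\lesssim\kappa\,av^{1/p_j}\min\{1,(u/h_j)^{r_j}\}.$$
If $h_j^{\beta_j}=av^{1/p_j}$, this is $O(\kappa u^{\beta_j})$.

With several levels and $p_j\ne q$, the sides $h_j$ form a geometric sequence with ratio different from $1$. Since $0<\beta_j<r_j$, the sum over the levels is still $O(\kappa u^{\beta_j})$. With several levels and $p_j=q$, the side $h_j=\varepsilon^{1/\beta_j}$ is common to all levels. By disjointness of the supports, $g=\sum_ag^{(a)}$ satisfies $\|g\|_q\lesssim\kappa\varepsilon$ and $\|\partial_j^{r_j}g\|_q\lesssim\kappa\varepsilon h_j^{-r_j}$, which gives the same bound.

This controls the perturbations in all directions $j\ge1$, and also in time in rows 5–7.

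Fix a nonzero smooth function $\psi$ supported in $[1/3,2/3]$, with $0\le\psi\le1$ and $|\psi'|\le1$. Fix a smooth nondecreasing function $\Psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\Psi'\ge1$ on $[1/3,2/3]$.

#### 7.5.3. Row 5

Take $F_0=\kappa(1+t)$. The blocks are $\asymp1/V$ disjoint boxes with sides $h_j$. Cut each block into four equal pieces along $x_1$. Let $g_{b,i}$ be $\kappa a$ times the tensor product of $\psi$, rescaled to the $i$th piece.

Since $\beta_0\ge1$, we have $h_0\ge a$, so $|\partial_tg_{b,i}|\le\kappa$. Thus $F_\theta$ is nondecreasing in $t$, and it belongs to $\mathcal F$ for small $\kappa$.

#### 7.5.4. Rows 1–4

Here $h_0=a\bar v$ with $\bar v=(\varepsilon/a)^q\le1$. The perturbations may be too steep for a linear baseline, so we use the staircase
$$\Sigma_a(t)=a\sum_{i\ge0}\Psi\big((t-ia)/h_0\big),\qquad|\Sigma_a(t)-t|\le a.$$
Set
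$$F_0(x,t)=\kappa\Big(1+t+\sum_a\omega_a(x_1)\,\big(\Sigma_a(t)-t\big)\Big).$$
If $K'=1$, take $\omega_a\equiv1$. Otherwise, $\omega_a$ is a rescaled smooth cutoff with values in $[0,1]$, supported in the slab of level $a$ and equal to $1$ on its middle third.

For each $x$, the function $F_0/\kappa-1$ is a convex combination of $t$ and a staircase, so $F_0$ is nondecreasing in $t$. Its derivative of order $r_1$ in $x_1$ is $O(\kappa K'^{\,r_1}\max a)=O(\kappa)$, and it does not depend on the other covariates.

The blocks are the products of a step $[ia,ia+h_0]$, $0\le i<\lfloor1/a\rfloor$, and a covariate cell with sides $h_j$ on which $\omega_a=1$. Their number is $\asymp\bar v/(K'V)\asymp v/V$. Define the $g_{b,i}$ as in row 5. On their supports,
$$\partial_tF_0\ge\kappa a/h_0\ge|\partial_tg_{b,i}|.$$
So $F_\theta$ is nondecreasing in $t$, and $\kappa\le F_\theta\le4\kappa$.

It remains to check the regularity in time. Fix $x$ and take norms in $t$. Monotonicity gives $\|\Delta^1_{u,0}F_\theta\|_1\lesssim\kappa u$. In case (M), it follows that
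$$\|\Delta^{r_0}_{u,0}F_\theta\|_{p_0}\lesssim\kappa u^{1/p_0}\le\kappa u^{\beta_0}.$$
In case (I), we have $r_0=1$. On the slab of level $a$, $|\partial_tF_\theta|\lesssim\kappa/\bar v$ and $|F_\theta-\kappa(1+t)|\le2\kappa a$. Interpolation between $L^1$ and $L^\infty$ yields
$$u^{-\beta_0}\|\Delta^1_{u,0}F_\theta\|_{p_0}\lesssim\kappa\,u^{-\sigma}\min(u/\bar v,\ a+u)^{1-1/p_0}.$$
For $u\ge a$, the right side is $O(\kappa u^{1-\beta_0})=O(\kappa)$. For $u\le a$, it is largest, up to a constant, at $u=h_0$, where it has order $\kappa a^{1-\beta_0}\bar v^{-\sigma}$. The factor $a^{1-\beta_0}\bar v^{-\sigma}$ is at most $1$ in each relevant row:

- In row 1, $\bar v=1$.
- In row 4, the factor equals $1$.
- In row 2, it is at most $\varepsilon^{(1-\zeta)(1-\beta_0)-\zeta q\sigma}\le1$ for small $\zeta$.

These bounds are uniform in $x$. Hence $F_\theta\in\mathcal F$ for small $\kappa$.

#### 7.5.5. Rows 6 and 7

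Take $F_0\equiv\kappa$. To each covariate cell in the slab of level $a$, with sides $h_j$ and lower corner $x^0$, attach the function
$$\kappa a\,\Psi\Big(\frac{t-1+h_0}{h_0}\Big)\prod_{j=1}^d\psi\Big(\frac{x_j-x_j^0}{h_j}\Big).$$
These functions are smooth on $\Omega$ and nondecreasing in $t$. There are $\gtrsim h_0/(K'V)$ of them, with disjoint supports. We can group them into $\lfloor v/V\rfloor\asymp v/V$ blocks of size $J\ge n^c$, provided that
$$v\ge V\qquad\text{and}\qquad h_0/v\ge n^{c'}. \tag{18}$$

At $(a,v)=(\alpha_n,\nu_n)$, the first condition follows from (6). If $B_0\ge1$, then $h_0/v=\nu_n^{1/(\beta_0p_0)-1}$. If $B_0<1$, then $v=V$ and $h_0/v=\prod_{j\ge1}h_j^{-1}\ge\alpha_n^{-A}$. Since $\beta_0p_0>1$ and $d\ge1$, the second condition holds in both cases.

In row 6, $v=\nu_n(\alpha_n/a)^q$ up to a power of $\log n$. The ratio $h_0/v$ thus differs from its value at $(\alpha_n,\nu_n)$ by a factor $n^{O(\zeta)}$, and the second condition persists for small $\zeta$. Up to a power of $\log n$,
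$$v/V=(\alpha_n/a)^{q-2}\;n\alpha_n^2\nu_n/\log n.$$
If $B_0\le1$, then $q=q_2>2$, and the first factor is at least a positive power of $n$. If $B_0>1$, the second factor is at least a positive power of $n$ and dominates for small $\zeta$. So (18) holds. Section 7.5.2 shows that $F_\theta\in\mathcal F$, and (17) concludes. $\square$

The construction at $(\alpha_n,\nu_n)$ does not involve $q$, so it gives the lower bound $\alpha_n^q\nu_n$ for every loss. Comparing with Theorem 5.1(i), we obtain
$$\alpha_n^q\nu_n\lesssim\varepsilon_n^q\qquad\text{for all }q,\text{ in cases (I) and (S)}. \tag{19}$$

### 7.6. Proof of Theorem 5.1(ii)

The rate is constant for $q$ close to $1$, so we may assume $q>1$. The exceptional event of Theorem 4.1 contributes $O(n^{-r})$. By part (i), the minimum in (5) has expectation $O(\varepsilon_n^q)$.

For $q\le2$, the remainder is negligible, since $\varepsilon_n\gtrsim n^{-1/(2+A)}$.

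Let $q>2$. In case (M), the remainder is $O(\log n/n)$. By rows 1–3, this is $O(\varepsilon_n^q)$ unless $B=0$ and $q\ge3+A$, which is (E).

In cases (I) and (S), $\|G_0-F\|_\infty\lesssim\alpha_n$ with probability $1-O(n^{-r})$. This is trivial if $B_0\ge1$, and follows from (4) and Lemma 7.4 otherwise. By (6) and (19),
$$\alpha_n^{q-2}\log n/n\le\alpha_n^q\nu_n\lesssim\varepsilon_n^q.\qquad\square$$

### 7.7. Proof of Theorem 5.3

Let $F_0\equiv\kappa$ and $F_1=\kappa+\kappa\mathbf 1_{\{t\ge1-w\}}$, with $w=c\log n/n$. For small $\kappa$, we have $F_0\in\mathcal F'$. We also have $F_1\in\mathcal F$, because $\beta_0p_0\le1$.

The class $\mathcal F'$ falls in row 5, and $q\ge3+A>2+A+2/3$. The hypothesis therefore gives $\mathbb E_0\|F_n-F_0\|_q^q=O(n^{-1-\eta})$ for some $\eta>0$. So the event
$$\mathcal E=\{\|F_n-F_0\|_q\ge\kappa w^{1/q}/2\}$$
satisfies $\mathbb P_0[\mathcal E]=O(n^{-\eta})$.

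The likelihood ratio has second moment at most $(1+2\kappa f_1w)^{2n}\le n^{4\kappa f_1c}$ under $\mathbb P_0$. If $4\kappa f_1c<\eta$, the Cauchy–Schwarz inequality gives $\mathbb P_1[\mathcal E]\to0$. Outside $\mathcal E$, we have $\|F_n-F_1\|_q\ge\kappa w^{1/q}/2$. Hence $\mathbb E_1\|F_n-F_1\|_q^q\gtrsim\log n/n$. $\square$
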